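\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{Rank-Two FSI: Optimal Layered Tensor-Trains\\ for Faithful Shapley Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
TT-FSI computes the Faithful Shapley Interaction (FSI) index of order $\ell$ on $d$ features with a Matrix Product Operator (MPO) of rank $O(\ell d)$ and core storage $O(\ell d^2)$. We determine how far these bounds fall when the operator is split into layers. We prove that the FSI operator is exactly a product of $\log_2(\ell d)+O(1)$ MPOs of \textbf{rank two} and bounded mode size. For $\ell\le d/2$ this number is optimal up to an additive constant, and the optimal rank with $h$ layers is $\Theta((\ell d)^{1/h})$. A second construction keeps every intermediate vector at length $2^d$, so that it runs on the TT-FSI sweep routine. For every $1\le\ell<d$ it uses $O(\log d)$ sweeps of rank two, $O(d\log d)$ core storage, $O(d\log d\cdot2^d)$ time and $O(2^d)$ memory. Each bound is optimal among sweep programs. In contrast, almost every index with the same two-counter form as FSI needs $\Omega(\ell)$ layers.
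\end{abstract}

\section{Introduction}

The Faithful Shapley Interaction index~\cite{tsai} explains a prediction by the coefficients of its best degree-$\ell$ approximation under the Shapley kernel. It is a linear function of the $2^d$ coalition values. Kim and Lee~\cite{ttfsi} express this linear map through a Matrix Product Operator whose bond holds two counters, one for the size of the output set and one for the size of the input set. Their algorithm, TT-FSI, applies the MPO by sweeping over the features. Its storage, time and memory are all governed by the rank $O(\ell d)$.

Ranks multiply when MPOs are composed, whereas the costs of applying them in turn only add. An MPO of rank $R$ could therefore, at best, be a product of $\log_2R$ MPOs of rank two. Most have far too many parameters for this. The particular MPO of TT-FSI does not suggest such a factorization either, since its last core holds a table of about $\ell d$ weights that couples the two counters. We show that FSI nevertheless attains this limit.

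\paragraph{Our Approach.} We spread the weight table over the whole chain, so that each site handles a constant number of entries. In our first construction, a three-term recurrence generates the weights as the chain is traversed. Every core then acts simply on the binary digits of its bond index, and each digit becomes a layer. In our second construction no room is available between layers. We reduce FSI to tables in one variable, and evaluate them using the feature bits themselves as workspace. Two commutation identities ensure that the unknown contents of this workspace cancel.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Optimal factorization:} FSI is a product of at most $\log_2(\ell d)+7$ rank-two MPOs of bounded mode size (Theorem~\ref{thm:stack}). For $\ell\le d/2$, at least $\log_2(\ell d)-3$ are needed, whatever the mode size (Theorem~\ref{thm:lower}).
\item \textbf{Optimal sweep programs:} With sweeps of rank $r\ge2$ on vectors of length $2^d$, the optimal number of sweeps is $\Theta(1+\log d/\log r)$ at every order $1\le\ell<d$ (Theorems~\ref{thm:sweep} and~\ref{thm:lower}). The optimal core storage is $\Theta(d\log d)$, independently of $\ell$.
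\item \textbf{Separation from other indices:} Dependence on two cardinalities is not enough for either result. Almost every such index needs $\Omega(\ell)$ bounded-rank layers (Proposition~\ref{prop:generic}), exponentially more than FSI when $\ell=\Theta(d)$.
\end{enumerate}

\section{Background}

We recall the FSI operator and the MPO format, and then define two ways of using several MPOs. Throughout, $1\le\ell<d$. At $\ell=d$, FSI is the M\"obius transform and has rank one.

\subsection{The FSI Operator}

Vectors are indexed by subsets $T\subseteq[d]$, with standard basis $e_T$. We identify $T$ with its indicator bits $x_1,\dots,x_d$. A function of $T$ also denotes the diagonal matrix with those entries. In particular, with $N(T)=|T|$, the matrix $f(N)$ multiplies coordinate $T$ by $f(|T|)$. The zeta and M\"obius matrices are
\[
\zeta=\begin{psmallmatrix}1&0\\1&1\end{psmallmatrix}^{\otimes d},
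\qquad
\mu=\zeta^{-1}=\begin{psmallmatrix}1&0\\-1&1\end{psmallmatrix}^{\otimes d}.
\]

Let $F$ map a game $v\in\RR^{2^d}$ to its order-$\ell$ FSI scores, with zero rows for $|S|>\ell$. The closed form of Tsai et al.~\cite[Theorem 19]{tsai} states that
\begin{equation}\label{eq:cardinal}
F=A\mu,\qquad A[S,T]=\ind{S\subseteq T}\,\lambda(|S|,|T\setminus S|).
\end{equation}
Here $\lambda(s,u)=0$ for $s>\ell$, and $\lambda(s,u)=\ind{u=0}$ for $s+u\le\ell$. For $s\le\ell<t=s+u$,
\begin{align}
\lambda(s,u)
&=(-1)^{\ell-s}\frac{s}{\ell+s}\binom{\ell}{s}
  \frac{\binom{t-1}{\ell}}{\binom{t+\ell-1}{\ell+s}}\notag\\
&=(-1)^{\ell-s}\frac{s\,(\ell+s-1)!}{s!\,(\ell-s)!}\cdot(u-1)!\cdot
  \frac{(t-1)!}{(t-\ell-1)!\,(t+\ell-1)!}.\label{eq:weight}
\end{align}
A \emph{cardinal index of order $\ell$} is any operator of the form~\eqref{eq:cardinal} with a real table $\lambda$ that vanishes for $s>\ell$. The two-counter construction of~\cite{ttfsi} gives every such index an MPO of rank $O(\ell d)$.

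\subsection{Matrix Product Operators}

An MPO, or operator in Tensor-Train format~\cite{oseledets}, has entries
\[
M[\sigma,\tau]=G^{(1)}[\sigma_1,\tau_1]\cdots G^{(d)}[\sigma_d,\tau_d].
\]
The \emph{core} $G^{(k)}$ consists of $r_{k-1}\times r_k$ matrices, with $r_0=r_d=1$. The \emph{rank} is $\max_kr_k$. The \emph{mode size} is the largest number of values taken by an index $\sigma_k$ or $\tau_k$. Cores may be complex unless we say otherwise.

The \emph{cut rank} $\rho_k(M)$ is the rank of the matrix obtained by indexing the entries of $M$ with $(\sigma_j,\tau_j)_{j\le k}$ as rows and the remaining indices as columns. Equivalently, it is the least number of Kronecker products across this cut that sum to $M$. Thus $\rho_k(M)\le r_k$. Both quantities are subadditive under sums and submultiplicative under products.

For mode size two, the \emph{sweep} of~\cite[Algorithm 1]{ttfsi} applies an MPO to a dense vector. At site $k$ it writes an array of $r_k2^d$ entries in time $O(r_{k-1}r_k2^d)$.

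\subsection{Stacks and Sweep Programs}

A \textbf{stack} of height $h$ is a factorization $F=M_h\cdots M_1$ into possibly rectangular MPOs. It is a tensor network on an $h\times d$ grid. The rank bounds its horizontal bonds and the mode size bounds its vertical bonds.

A \textbf{sweep program} starts from $v$. Each step either applies an MPO of mode size two to an available vector or adds two available vectors. All vectors therefore have length $2^d$. TT-FSI is a program of this kind, with two sweeps and one addition.

In both models all MPOs use one common order of the features. \emph{Core storage} is the total number of nonzero entries in the cores of all layers or sweeps, following the sparse accounting of~\cite{ttfsi}.

\section{Related Work}

\paragraph{Tensor Networks for Shapley Indices.} Marzouk et al.~\cite{marzouk} compute Shapley values of Tensor-Train models, and Hasegawa and Okada~\cite{itshap} treat Shapley--Taylor interactions. Heidari and Rabusseau~\cite{tnshapg} replace the chain by a general graph and bound cut ranks by products of bond dimensions. Their network represents the game, whereas ours represents the index. ReTRY~\cite{retry} uses the tables $\lambda(s,u)$ to serve many cardinal indices from one pass over a tree ensemble.

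\paragraph{Integral Representations.} Owen~\cite{owen} wrote the Shapley value as an integral. Tsai et al.~\cite[Proposition 22]{tsai} did so for the top level $|S|=\ell$ of FSI, and quadrature of such integrals is used in tree algorithms~\cite{quadtree}. We need integrands for all levels and a recurrence between them.

\paragraph{Borrowed Techniques.} We describe MPOs as weighted automata, following~\cite{crosswhite}. Splitting an index into binary digits is the idea of quantized Tensor-Trains~\cite{qtt1,qtt2}, which we apply to bond indices. Computing in occupied memory goes back to Ben-Or and Cleve~\cite{benor} and underlies catalytic computation~\cite{catalytic}. Lemma~\ref{lem:phase} assembles three known tools: the Fourier circuit~\cite{coppersmith}, viewed as a product of MPOs as in~\cite{chen}; addition in the Fourier basis~\cite{draper}; and phases produced by commutators on an auxiliary register~\cite{proctor}. The operators in \S\ref{sec:lookup} are those of Jordan and Wigner~\cite{jw}, and their linear combinations are used to load vectors in~\cite{kerenidis}.

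\paragraph{Relation to TT-FSI.} The closest work is~\cite{ttfsi}, which gives the smallest published tensor representation of the FSI operator that we know of. Its precontraction step merges two MPOs into one. We go in the opposite direction, and show that the rank can be divided among layers with only a constant-factor loss in the product of their ranks.

\section{Method: Rank-Two FSI}

\subsection{Overview}

\begin{theorem}[Stacks]\label{thm:stack}
There is an absolute constant $\kappa$ such that $F$ is a product of at most $\log_2(\ell d)+7$ MPOs with rational cores, rank at most two and mode size at most $\kappa$. For every $h\ge1$, it is a product of $h$ MPOs of rank at most $2(128\,\ell d)^{1/h}$ and mode size at most $\kappa$.
\end{theorem}

The vectors between these layers can have length $\kappa^d$. The next theorem removes this growth at the price of a constant factor in the number of MPOs.

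\begin{theorem}[Sweep programs]\label{thm:sweep}
Let $b=\lceil\log_2(d+1)\rceil$. There is a sweep program for $F$ that uses at most $144b+27$ sweeps of rank at most two and holds $O(1)$ vectors at a time. For every $r\ge2$, $O(1+\log d/\log r)$ sweeps of rank at most $r$ suffice. The cores can be made real by doubling the rank and quadrupling the number of sweeps.
\end{theorem}

\paragraph{Roadmap.} For Theorem~\ref{thm:stack}, we generate the weights by a recurrence (\S\ref{sec:recurrence}) and split the resulting automaton into digits (\S\ref{sec:digits}). For Theorem~\ref{thm:sweep}, we separate the two counters (\S\ref{sec:separate}) and evaluate each remaining table in place (\S\ref{sec:lookup}). All proofs are in Appendix~\ref{app:proofs}.

\subsection{FSI Weights from a Recurrence}\label{sec:recurrence}

Put $\psi(p)=p^\ell(1-p)^{\ell-1}$. For $1\le s\le\ell$, define the polynomial
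\begin{equation}\label{eq:q}
q_s(p)=\frac{(\ell+s-1)!}{(s-1)!\,(\ell-s)!\,(\ell-1)!}\cdot\frac{\psi^{(\ell-s)}(p)}{p},
\end{equation}
which has degree $\ell+s-2$.

\begin{lemma}[Integral form]\label{lem:integral}
For $1\le s\le\ell$ and $u\ge0$, we have $\lambda(s,u)=\int_0^1p^uq_s(p)\,dp$. For $2\le s<\ell$, the polynomial $q_{s+1}$ is a combination of $q_s$ and $q_{s-1}$ whose coefficients are polynomials over $\mathbb Q$ of degree at most two.
\end{lemma}

Let $J$ be the power of two with $2d\le J<4d$. We discretize the integral at the nodes $p_j=2^{-j}$, $0\le j<J$. We choose these nodes because $p_j$ is a product over the binary digits of $j$.

\begin{lemma}[Transfer form]\label{lem:transfer}
There are row vectors $\eta(j)\in\mathbb Q^3$ and $3\times3$ matrices $Q_1(p),\dots,Q_\ell(p)$, with entries in $\mathbb Q[p]$ of degree at most two, such that for $0\le s\le\ell$ and $0\le u\le d-s$,
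\begin{equation}\label{eq:transfer}
\lambda(s,u)=\sum_{j=0}^{J-1}p_j^{\,u}\,\bigl(\eta(j)\,Q_1(p_j)\cdots Q_s(p_j)\bigr)_1 .
\end{equation}
\end{lemma}

The table is now described by $O(d)$ numbers. Site $k$ will hold $Q_k$ and at most four of the vectors $\eta(j)$.

\subsection{One Layer per Binary Digit}\label{sec:digits}

\paragraph{Intuition.} The product in~\eqref{eq:transfer} must stop at site $|S|$, before all of $S$ has been read. The automaton guesses where to stop and checks the guess with one counter. The counter rises with each factor $Q_k$ and falls with each element of $S$. The initial vector $\eta(j)$ may be stored far along the chain, so the automaton also remembers which of its three components is in use.

\paragraph{State Space.} A state is $(j,\iota,z,c)$. It consists of a node $0\le j<J$, a component $\iota\in\{1,2,3\}$, a mode $z\in\{1,2,3,\mathrm{stop}\}$ and a counter $0\le c<2^{\lceil\log_2(\ell+1)\rceil}$. Initial states have $z=\iota$ and $c=0$. Accepting states have $z=\mathrm{stop}$ and $c=0$. A state fits in $n$ bits, where
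\begin{equation}\label{eq:bits}
2^n=16J\cdot2^{\lceil\log_2(\ell+1)\rceil}\le128\,\ell d .
\end{equation}

\paragraph{Core Construction.} At site $k$ the automaton reads $\sigma=\ind{k\in S}$ and $\tau=\ind{k\in T}$, and requires $\sigma\le\tau$. It keeps $j$ and $\iota$ and makes one of two moves, provided the counter stays in range.
\begin{center}
\begin{tabular}{llll}
\toprule
Move & Condition & Counter & Weight\\
\midrule
run & $k\le\ell$ and $z,z'\in\{1,2,3\}$ & $c'=c+1-\sigma$ & $p_j^{\tau-\sigma}\,Q_k(p_j)[z,z']$\\
stop & $z\in\{1,\mathrm{stop}\}$ and $z'=\mathrm{stop}$ & $c'=c-\sigma$ & $p_j^{\tau-\sigma}$\\
\bottomrule
\end{tabular}
\end{center}
At the single site $k=\lfloor j/4\rfloor+1$, the weight is also multiplied by $\eta_\iota(j)$.

\begin{lemma}[Automaton correctness]\label{lem:automaton}
The total weight of accepting paths on input $(S,T)$ is $A[S,T]$.
\end{lemma}

\paragraph{Splitting the Bond.} Say that a function of $y,y'\in\{0,1\}^n$ has \emph{width} at most $\chi$ if it equals a matrix product $X_1(y_1,y_1')\cdots X_n(y_n,y_n')$ with outer dimensions one and inner dimensions at most $\chi$.

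\begin{lemma}[Digit splitting]\label{lem:digits}
Suppose that
\[
M[\sigma,\tau]=\sum_{y^0,\dots,y^d\in\{0,1\}^n}\ \prod_{k=1}^dG^{(k)}[\sigma_k,\tau_k](y^{k-1},y^k),
\]
where every function $G^{(k)}[\sigma_k,\tau_k]$ has width at most $\chi$. Then $M$ is a product of $n$ MPOs of rank at most two and mode size at most $4\chi$.
\end{lemma}

The transitions above have bounded width, which gives Theorem~\ref{thm:stack}.

\subsection{Separating the Two Counters}\label{sec:separate}

In~\eqref{eq:weight}, only the factor $(u-1)!$ depends on both $|S|$ and $|T|$. This factor arises from finite differences of the harmonic numbers $H(t)=\sum_{j=1}^t1/j$. Put $\theta(s)=\ind{s\le\ell}$ and
\[
\alpha(s)=(-1)^{\ell-s+1}\frac{s\,(\ell+s-1)!}{(s!)^2\,(\ell-s)!}\quad(s\le\ell),
\qquad
\beta(t)=\frac{t!\,(t-1)!}{(t-\ell-1)!\,(t+\ell-1)!}\quad(t>\ell).
\]
Both functions are zero outside the stated ranges.

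\begin{lemma}[Three-transform identity]\label{lem:three}
$F=\bigl[\theta(N)+\alpha(N)\,\mu^{\top}H(N)\,\zeta^{\top}\beta(N)\bigr]\mu$.
\end{lemma}

For example, take $\ell=2$ and $S\subset T$ with $|S|=1$ and $|T|=3$. The bracket has entry $2\cdot(H(1)-2H(2)+H(3))\cdot\frac12=-\frac16=\lambda(1,2)$.

The matrices $\mu$, $\mu^\top$ and $\zeta^\top$ have rank one. It remains to apply four matrices of the form $f(N)$.

\subsection{Cardinality Tables without Workspace}\label{sec:lookup}

A sweep program has no spare bits in which to write $|T|$, and no core large enough to hold a table of $d+1$ values. We address these obstacles in turn. Let $m=2^b$, so that $d<m\le2d$, and let $\omega=e^{2\pi\mathrm i/m}$.

\begin{lemma}[Bilinear phases]\label{lem:phase}
If $L_1,L_2$ are integer linear forms in $x_1,\dots,x_d$, then the diagonal matrix $\omega^{L_1L_2}$ is a product of $9b$ MPOs of mode size two and rank at most two.
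\end{lemma}

The proof uses the first $b$ feature bits as a register modulo $m$ and restores them afterwards. We apply it to
\[
U=\omega^{NP},\qquad P(T)=\sum_{k\in T}k .
\]

Let $a_k^\dagger$ insert feature $k$ with a sign:
\[
a_k^\dagger e_T=\ind{k\notin T}\,(-1)^{|T\cap[k-1]|}\,e_{T\cup\{k\}} .
\]
Its transpose $a_k$ deletes feature $k$. Every linear combination of the $a_k^\dagger$ has rank at most two, and so does $D=\sum_ka_k$.

Given $f:\{0,\dots,d\}\to\CC$, set $\hat f_c=m^{-1}\sum_{t=0}^df(t)\omega^{-ct}$ for $1\le c\le m$, and $\hat f_c=0$ for $m<c\le2d$. For $\delta\in\{0,1\}$, define
\begin{align*}
C_\delta&=\Bigl(\sum_{k=1}^d\hat f_k\,\omega^{k(\delta-1)}a_k^\dagger\Bigr)\omega^{-P},\\
C'_\delta&=\Bigl(\sum_{k=1}^d\hat f_{d+k}\,\omega^{k(\delta-1)+d\delta}a_k^\dagger\Bigr)\omega^{dN-P},\\
B_\delta&=U\,(C_\delta+C'_\delta)\,U^{-1}.
\end{align*}

\begin{lemma}[In-place table lookup]\label{lem:lookup}
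For every $f$, we have $f(N)=DB_0+B_1D$. Hence $f(N)$ has a sweep program with $36b+6$ sweeps of rank at most two, holding $O(1)$ vectors.
\end{lemma}

\paragraph{Intuition.} Site $k$ stores the Fourier coefficients of $f$ at frequencies $k$ and $d+k$. Conjugation by $U$ supplies the matching Fourier mode, evaluated at $|T|$, whenever feature $k$ is inserted. We then add the two orders of insertion and deletion. Terms involving two different features cancel by sign. For a single feature, exactly one order is possible, whether or not it lies in $T$. Each Fourier term therefore appears exactly once.

Lemmas~\ref{lem:three} and~\ref{lem:lookup} together give Theorem~\ref{thm:sweep}.

\subsection{Complexity Analysis}

A rank-two sweep has $O(d)$ core entries and takes $O(d2^d)$ time and $O(2^d)$ memory. Table~\ref{tab:complexity} gives the totals.

\begin{table}[ht]
\centering\small
\caption{Sweep programs for FSI. Exploiting sparse cores, as suggested in~\cite{ttfsi}, lowers the time of TT-FSI to $O(\ell d^22^d)$. The last row holds for sweeps of any rank.}
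\label{tab:complexity}
\begin{tabular}{lccccc}
\toprule
Method & Sweeps & Rank & Core storage & Time & Memory\\
\midrule
TT-FSI~\cite{ttfsi} & $2$ & $O(\ell d)$ & $O(\ell d^2)$ & $O(\ell^2d^32^d)$ & $O(\ell d\,2^d)$\\
Theorem~\ref{thm:sweep} & $O(\log d)$ & $2$ & $O(d\log d)$ & $O(d\log d\cdot2^d)$ & $O(2^d)$\\
Lower bound & -- & -- & $\Omega(d\log d)$ & $\Omega(d\log d\cdot2^d)$ & $\Omega(2^d)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Outside the MPO Format.} On a dense array, $f(N)$ can also be applied entry by entry. Lemma~\ref{lem:three} then computes FSI at any order with at most $(3d/2+4)2^d$ arithmetic operations. Tomar~\cite[Theorem 5.9]{tomar} shows that $\zeta$, $\mu$ and $\zeta^\top$ have linear circuits of size $O_\varepsilon(d^{1/2+\varepsilon}2^d)$ over any field, for every $\varepsilon>0$. Since $\mu^\top=(-1)^N\zeta^\top(-1)^N$, the same bound holds for $F$ over $\RR$. These algorithms are not sweep programs, so the time lower bound does not apply to them.

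\section{Lower Bounds}

Optimality follows from the standard bound on the cut rank of a product, once we know that $F$ has large cut ranks.

\begin{lemma}[Cut ranks]\label{lem:cut}
(a) If $\ell\le d/2$, then $\rho_{\lfloor d/2\rfloor}(F)\ge\ell d/8$.
(b) If $1\le\ell<d$ and $d/3\le k\le2d/3$, then $\rho_k(F)\ge d/6-1$.
\end{lemma}

\begin{theorem}[Optimality]\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\ell\le d/2$. Every stack for $F$ of height $h$ and rank $r$ satisfies $r^h\ge\ell d/8$, regardless of its mode size.
\item[(b)] Let $1\le\ell<d$. Every sweep program for $F$ with $h$ sweeps of rank at most $r$ satisfies $(r+1)^h\ge d/6-1$. Every sweep program for $F$, of any rank, needs $\Omega(d\log d)$ core storage and $\Omega(d\log d\cdot2^d)$ time.
\end{enumerate}
\end{theorem}

For $\ell\le d/2$, the least height of a rank-two stack thus lies between $\log_2(\ell d)-3$ and $\log_2(\ell d)+7$. With two layers, the optimal rank is $\Theta(\sqrt{\ell d})$.

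Our constructions use the specific weights of FSI. Some such structure is necessary.

\begin{proposition}[Generic cardinal indices]\label{prop:generic}
For Lebesgue-almost every table $\lambda$ of order $\ell$, every stack or sweep program for the index~\eqref{eq:cardinal} with rank at most $r$ and mode size at most $\kappa$ uses at least $\ell/(4\kappa^2r^2)$ MPOs.
\end{proposition}

\section{Conclusion}

The rank $O(\ell d)$ of TT-FSI can be divided among layers down to rank two, and for $\ell\le d/2$ the number of layers meets the cut-rank bound up to an additive constant. If intermediate vectors must keep length $2^d$, then $\Theta(\log d)$ rank-two sweeps are necessary and sufficient. The interaction order then disappears from the storage, time and memory bounds.

\paragraph{Limitations and Future Work.} Our results concern exact arithmetic. We have run no experiments and make no claim of numerical stability. The constants are large, and for dense tables at $d\le20$ one should use Lemma~\ref{lem:three} directly. For sweep programs we determine the number of sweeps only up to a constant factor. The lower bounds assume a common feature order, and reordering between sweeps might reduce the count. We also do not know whether a tensor ring can match the rank $O(\sqrt{\ell d})$ of a two-layer stack.

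\appendix
\section{Proofs}\label{app:proofs}

\subsection{Stacks}

\begin{proof}[Proof of Lemma~\ref{lem:integral} (integral form)]
Put $\nu=\ell-s$ and $t=s+u$. Integrate $p^{u-1}\psi^{(\nu)}(p)$ by parts $\nu$ times. The boundary terms vanish at $1$, because they involve derivatives of $\psi$ of order at most $\ell-2$. Near $0$ they are $O(p^t)$, and $t\ge1$. Hence
\begin{align*}
\int_0^1p^{u-1}\psi^{(\nu)}(p)\,dp
&=(-1)^\nu\prod_{i=1}^{\nu}(u-i)\int_0^1p^{t-1}(1-p)^{\ell-1}\,dp\\
&=(-1)^\nu\prod_{i=1}^{\nu}(u-i)\cdot\frac{(t-1)!\,(\ell-1)!}{(t+\ell-1)!}.
\end{align*}
Multiply by the constant in~\eqref{eq:q}. The result is $1$ for $u=0$ and $0$ for $1\le u\le\nu$. For $u>\nu$ the product equals $(u-1)!/(t-\ell-1)!$, and we obtain~\eqref{eq:weight}. In each case this is $\lambda(s,u)$.

For the recurrence, differentiate the identity $p(1-p)\psi'=(\ell-(2\ell-1)p)\psi$ a total of $\nu\ge1$ times. Leibniz's rule gives
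\[
\nu(2\ell-\nu)\,\psi^{(\nu-1)}
=\bigl(\ell-\nu-(2\ell-2\nu-1)p\bigr)\psi^{(\nu)}-p(1-p)\,\psi^{(\nu+1)}.
\]
For $\nu=\ell-s$ with $2\le s<\ell$, the coefficient on the left is nonzero. After division by $p$, the three derivatives become nonzero rational multiples of $q_{s+1}$, $q_s$ and $q_{s-1}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer} (transfer form)]
The $J$ nodes are distinct and rational. Lagrange interpolation gives rational numbers $w_j,w_j'$ such that every polynomial $g$ of degree less than $J$ satisfies
\[
\int_0^1g(p)\,dp=\sum_jw_j\,g(p_j),\qquad g(0)=\sum_jw_j'\,g(p_j).
\]
Set $\gamma_0(j)=w_j'$. Set $\gamma_s(j)=w_jq_s(p_j)$ for $1\le s\le\ell$, and $\gamma_s(j)=0$ for $s>\ell$. Then
\[
\lambda(s,u)=\sum_j\gamma_s(j)\,p_j^u\qquad(s\le\ell,\ s+u\le d).
\]
For $s=0$ both sides equal $\ind{u=0}$. For $s\ge1$ this is Lemma~\ref{lem:integral}, since $\deg(p^uq_s)\le\ell+d-2<J$.

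Let $\eta(j)=(\gamma_0(j),\gamma_1(j),\gamma_2(j))$. For each $1\le s\le\ell$ there are $\phi_s,\phi_s'\in\mathbb Q[p]$ of degree at most two with
\[
\gamma_{s+2}(j)=\phi_s(p_j)\gamma_s(j)+\phi_s'(p_j)\gamma_{s+1}(j).
\]
They come from Lemma~\ref{lem:integral} if $s+2\le\ell$, and are zero otherwise. At $p=p_j$, the matrix
\[
Q_s=\begin{pmatrix}0&0&0\\1&0&\phi_s\\0&1&\phi_s'\end{pmatrix}
\]
maps the row $(\gamma_{s-1},\gamma_s,\gamma_{s+1})$ to $(\gamma_s,\gamma_{s+1},\gamma_{s+2})$. Induction on $s$ gives~\eqref{eq:transfer}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:automaton} (automaton correctness)]
There is no path unless $S\subseteq T$. A path consists of $s$ run moves, for some $0\le s\le\ell$, followed by $d-s\ge1$ stop moves. Its counter after site $k$ is
\[
\min(k,s)-|S\cap[k]| .
\]
The final value is zero exactly when $s=|S|$. In that case every intermediate value lies in $[0,\ell]$, so the counter stays in range. In particular, no path accepts when $|S|>\ell$.

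Suppose $s=|S|\le\ell$, and fix $j$ and $\iota$. The mode starts at $\iota$ and must equal $1$ just before the first stop move. Summing over the modes in between gives $(Q_1(p_j)\cdots Q_s(p_j))[\iota,1]$. The factors $p_j^{\tau-\sigma}$ multiply to $p_j^{|T\setminus S|}$. The factor $\eta_\iota(j)$ occurs exactly once, because $j<4d$. Summing over $\iota$ and $j$ gives~\eqref{eq:transfer}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:digits} (digit splitting)]
The case $n=1$ is immediate, so let $n\ge2$. At each site $k$, expand the matrix product as
\[
G^{(k)}[\sigma_k,\tau_k](y,y')
=\sum_{\xi_1,\dots,\xi_{n-1}}\ \prod_{i=1}^nX_i^{k,\sigma_k,\tau_k}(y_i,y_i')[\xi_{i-1},\xi_i].
\]
Enlarge each of $\xi_1,\dots,\xi_{n-1}$ to include a copy of the pair $(\sigma_k,\tau_k)$. Let each factor use its adjacent copy, and require neighboring copies to agree. Let the first factor check its copy against $\xi_0=\tau_k$, and the last against $\xi_n=\sigma_k$. Each $\xi_i$ now takes at most $4\chi$ values, and factor $i$ depends only on $k$, $\xi_{i-1}$, $\xi_i$, $y_i$ and $y_i'$.

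Fix all the $\xi$'s at all sites. The sum over $y^0,\dots,y^d$ then splits into $n$ independent sums, one for each digit $i$. The $i$th sum is a product of $2\times2$ matrices along the sites, with all-ones vectors at both ends. It is therefore an entry of an MPO $M_i$ of rank at most two, whose input and output indices at each site are $\xi_{i-1}$ and $\xi_i$. Summing over the intermediate $\xi$'s gives $M=M_n\cdots M_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stack}]
Encode a state by the digits of $j$, then four bits for $(\iota,z)$, then the digits of $c$. Unused codes get weight zero. Include the initial and accepting conditions in the first and last transition functions.

Widths add under sums, by taking direct sums of matrices. They multiply under pointwise products, by taking Kronecker products. Each of the following functions has width one, since it is a product over digits:
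\begin{itemize}
\item the indicator that specified bits have specified values;
\item the indicator $\ind{j'=j}$;
\item any power $p_j^e=2^{-ej}$.
\end{itemize}
For $\delta\in\{-1,0,1\}$, the indicator $\ind{c'=c+\delta}$ has width at most two. Its inner index is the carry or borrow bit, which must be zero after the highest digit.

Fix $k$, $\sigma$ and $\tau$. Expand the transition function over the boundedly many values of $(\iota,z,z')$ and over the at most three monomials of $Q_k[z,z']$. For fixed $\iota$, the lookup factor equals
\[
1+\sum_{j_0<J:\ \lfloor j_0/4\rfloor=k-1}(\eta_\iota(j_0)-1)\,\ind{j=j_0},
\]
which has at most five terms. The transition function is thus a sum of boundedly many terms of width at most two, with rational coefficients.

By Lemmas~\ref{lem:automaton} and~\ref{lem:digits}, $A$ is a product of $n$ MPOs of rank at most two and bounded mode size. By~\eqref{eq:bits}, $n\le\log_2(\ell d)+7$. Absorbing the Kronecker product $\mu$ into the first layer gives $F$ and does not raise the rank. For height $h$, merge consecutive layers in groups of at most $\lceil n/h\rceil$, padding with identities if needed. The rank is at most $2^{\lceil n/h\rceil}\le2(128\,\ell d)^{1/h}$.
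\end{proof}

\subsection{Sweep Programs}

\begin{proof}[Proof of Lemma~\ref{lem:three} (three-transform identity)]
The matrix $K=\mu^\top H(N)\zeta^\top$ has entries
\[
K[S,T]=\sum_{S\subseteq R\subseteq T}(-1)^{|R|-|S|}H(|R|),
\]
which vanish unless $S\subseteq T$. Let $s=|S|$, $t=|T|$ and $u=t-s\ge1$. Since $H(k)=\int_0^1\frac{1-p^k}{1-p}\,dp$,
\[
K[S,T]=\sum_{i=0}^u(-1)^i\binom uiH(s+i)
=-\int_0^1p^s(1-p)^{u-1}\,dp=-\frac{s!\,(u-1)!}{t!}.
\]
The product $\alpha(s)K[S,T]\beta(t)$ vanishes unless $s\le\ell<t$, and in that range it equals~\eqref{eq:weight}. The remaining nonzero entries of $A$ are those of $\theta(N)$. The bracket in the lemma is therefore $A$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase} (bilinear phases)]
For an integer linear form $L$, the matrix $\omega^L$ is a Kronecker product. Hence
\begin{equation}\label{eq:controlled}
\omega^{x_kL}=(1-x_k)+x_k\,\omega^L
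\end{equation}
has rank at most two, and so does its inverse.

Note that $b\le d$. Write $L_i=L_i^0+L_i'$, where $L_i^0$ involves the first $b$ bits and $L_i'$ involves the others. Then
\[
L_1L_2=L_1'L_2'+\bigl(L_1^0L_2+L_2^0L_1'\bigr).
\]
The bracket has the form $\sum_{k\le b}x_k\Lambda_k$ with integer linear forms $\Lambda_k$. It costs $b$ factors of type~\eqref{eq:controlled}. It remains to produce $\omega^{L_1'L_2'}$ with $8b$ factors.

Read the first $b$ bits in the two possible directions:
\[
Y(x)=\sum_{k\le b}2^{k-1}x_k,\qquad \widetilde Y(x)=\sum_{k\le b}2^{b-k}x_k .
\]
Let $\Phi$ act on these bits with entries $\Phi[z,y]=m^{-1/2}\omega^{Y(y)\widetilde Y(z)}$. Since $\omega^{2^b}=1$,
\[
\Phi[z,y]=\prod_{j=1}^b\frac{(-1)^{y_jz_j}}{\sqrt2}\;
\omega^{\,z_j\sum_{k<j}2^{b-1+k-j}y_k}.
\]
Thus $\Phi$ is applied as follows. For $j=b,\dots,1$, apply the $2\times2$ Hadamard matrix at site $j$, followed by one factor~\eqref{eq:controlled} controlled by that site. At that moment the sites $k<j$ still hold $y_k$. So $\Phi$ and $\Phi^{-1}$ are each products of $b$ MPOs of rank at most two.

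Define
\[
X=\Phi^{-1}\omega^{\widetilde YL_1'}\Phi,\qquad Z=\omega^{YL_2'}.
\]
Each of $X^{\pm1}$ costs $3b$ factors, and each of $Z^{\pm1}$ costs $b$. Neither changes the bits after site $b$, so we may regard $L_1'$ and $L_2'$ as fixed integers. By the formula for $\Phi$, the operator $X$ adds $L_1'$ to $Y$ modulo $m$. The product $ZXZ^{-1}X^{-1}$ therefore returns every basis vector to itself, multiplied by
\[
\omega^{-(Y-L_1')L_2'}\,\omega^{YL_2'}=\omega^{L_1'L_2'} .
\]
This product has $8b$ factors.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lookup} (in-place table lookup)]
We use the relation
\begin{equation}\label{eq:car}
a_ja_k^\dagger+a_k^\dagger a_j=\ind{j=k}\,I .
\end{equation}
For $j=k$, the two terms are the projections onto $k\notin T$ and $k\in T$. For $j\ne k$, they make the same change to $T$ with opposite signs.

For $k\notin T$, write $t=|T|$ and $P=P(T)$. The operator $Ua_k^\dagger\omega^{-P}U^{-1}$ sends $e_T$ to $a_k^\dagger e_T$ multiplied by
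\[
\omega^{(t+1)(P+k)-P-tP}=\omega^{k(t+1)} .
\]
For $k\in T$ it sends $e_T$ to zero. Substituting into the definition of $B_\delta$ gives
\[
B_\delta=\sum_{k=1}^da_k^\dagger\,g_k(N+\delta),
\qquad
g_k(t)=\hat f_k\,\omega^{kt}+\hat f_{d+k}\,\omega^{(d+k)t}.
\]
Since $d<m\le2d$, Fourier inversion gives $\sum_kg_k(t)=f(t)$ for $0\le t\le d$. Since $a_j$ lowers cardinality by one, $g_k(N+1)\,a_j=a_j\,g_k(N)$. By~\eqref{eq:car},
\[
DB_0+B_1D=\sum_{j,k}\bigl(a_ja_k^\dagger+a_k^\dagger a_j\bigr)g_k(N)=\sum_kg_k(N)=f(N).
\]

It remains to check the ranks. Put $\Sigma=\operatorname{diag}(1,-1)$ and $E=\begin{psmallmatrix}0&0\\1&0\end{psmallmatrix}$, so that $a_k^\dagger=\Sigma^{\otimes(k-1)}\otimes E\otimes I^{\otimes(d-k)}$. The sum $\sum_kc_ka_k^\dagger$ is the MPO with operator-valued cores
\[
\begin{pmatrix}\Sigma&c_kE\\0&I\end{pmatrix}
\]
and boundary vectors $(1,0)$ and $(0,1)^\top$. Transposition and multiplication by a Kronecker product do not raise the rank. So $D$, $C_\delta$ and $C_\delta'$ have rank at most two. By Lemma~\ref{lem:phase}, each of $U^{\pm1}$ takes $9b$ sweeps. The total is $2(18b+2)+2=36b+6$.
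\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sweep}]
Apply Lemma~\ref{lem:lookup} to the four diagonal matrices in Lemma~\ref{lem:three}. Together with the three Kronecker products, this uses $4(36b+6)+3=144b+27$ sweeps. The program consists of $16$ chains of $9b$ consecutive sweeps, $27$ other sweeps and a bounded number of additions. It therefore needs $O(1)$ vectors at a time. Merging $\lfloor\log_2r\rfloor$ consecutive sweeps within each chain gives the bound for rank $r$.

For the real version, replace each core entry $x+\mathrm iy$ by the block $\begin{psmallmatrix}x&-y\\y&x\end{psmallmatrix}$. This respects sums and products. It shows that the real and imaginary parts of a rank-$r$ MPO are real MPOs of rank at most $2r$. Store each complex vector as two real vectors. One complex sweep then becomes four real sweeps and two additions.
\end{proof}

\subsection{Lower Bounds}

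\begin{proof}[Proof of Lemma~\ref{lem:cut} (cut ranks)]
Since $\mu$ and its inverse are Kronecker products, $\rho_k(F)=\rho_k(A)$. By symmetry we may assume $k\le d/2$.

Choose one row for each pair $(a,x)$ with $a\le\ell$ and $a+x\le k$. In that row $S\subseteq T$ on the first $k$ sites, where $S$ has $a$ elements and $T\setminus S$ has $x$. Choose columns $(a',x')$ on the other $d-k$ sites in the same way. The resulting submatrix has entries $\lambda(a+a',x+x')$.

Its blocks with $a+a'>\ell$ vanish, so it is block triangular after reordering. By Lemma~\ref{lem:integral}, a block with $a+a'=\ell$ has entries $\int_0^1p^{x+x'}q_\ell(p)\,dp$. Since $q_\ell>0$ on $(0,1)$, its leading square submatrices are positive definite. Therefore
\begin{equation}\label{eq:blocks}
\rho_k(A)\ge\sum_{\substack{0\le a\le\ell\\ a\le k,\ \ell-a\le d-k}}
\bigl(1+\min\{k-a,\ d-k-\ell+a\}\bigr).
\end{equation}

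(a) For $k=\lfloor d/2\rfloor$ and $\ell\le d/2$, all $\ell+1$ terms occur. Each is at least $(d+1)/2-\max(a,\ell-a)$. The mean of $\max(a,\ell-a)$ over $0\le a\le\ell$ is at most $(3\ell+1)/4$. The sum is thus at least $(\ell+1)(d/2-3\ell/4)\ge\ell d/8$.

(b) If $\ell\le d/3$, the term $a=0$ of~\eqref{eq:blocks} is at least $d/6$. Now let $\ell>d/3$, and suppose that $r=\rho_k(A)<d/6-1$. Then $r\le k$ and $2r+1\le\min(\ell,d-k)$. By~\eqref{eq:weight}, for $s=|S|\le d-1$, the entry $A[S,[d]]$ is a fixed nonzero multiple of $(-1)^s\pi(s)$, where
\[
\pi(x)=\prod_{i=0}^{\ell-1}(x+i)\prod_{i=\ell+1}^{d-1}(i-x)
\]
has degree $d-1$. Up to scaling of rows and columns, the cut matrix therefore contains the submatrix $[\pi(a+x)]$ with $0\le a\le r$ and $1\le x\le2r+1$. Its $r+1$ rows are dependent. So some nontrivial combination
\[
\Pi(x)=\sum_{a=0}^rc_a\,\pi(x+a)
\]
vanishes at $x=1,\dots,2r+1$.

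Every summand also vanishes at the $\ell-r$ integers in $[1-\ell,-r]$. The same holds at the integers in $[\ell+1,d-1-r]$, of which there are at least $d-1-\ell-r$. These three sets are disjoint and contain at least $d$ points in total. Hence $\Pi=0$.

On the other hand, write $\sum_ac_az^a=(z-1)^eg(z)$ with $g(1)\ne0$ and $e\le r$, and let $z$ act as the shift $x\mapsto x+1$. Each factor $z-1$ lowers the degree by exactly one, and $g(z)$ preserves it. So $\Pi$ has degree exactly $d-1-e\ge0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Part (a) follows from Lemma~\ref{lem:cut}(a) and submultiplicativity.

For (b), let $M_1,\dots,M_h$ be the sweeps in the order executed. By induction, every available vector is obtained from $v$ by a linear combination of the products $M_{j_e}\cdots M_{j_1}$ with $j_1<\dots<j_e$, including the empty product. Hence
\[
\rho_k(F)\le\prod_{j=1}^h\bigl(1+\rho_k(M_j)\bigr).
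\]
With Lemma~\ref{lem:cut}(b), this gives $(r+1)^h\ge d/6-1$. Since $1+\rho\le2^\rho$ for integers $\rho\ge0$, it also gives, for $d>12$,
\[
\sum_{j=1}^h\rho_k(M_j)\ge\log_2(d/6-1)\qquad(d/3\le k\le2d/3).
\]
The $k$th core of $M_j$ has at least $\rho_k(M_j)$ nonzero entries, because a value of bond $k$ that occurs in no nonzero entry of this core can be deleted. At that site the sweep writes at least $\rho_k(M_j)\,2^d$ entries. Summing over $j$ and over the $\Omega(d)$ values of $k$ proves both remaining claims.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
The tables $(\lambda(s,u))$ with $s\le\ell$ and $s+u\le d$ form a real space of dimension $(\ell+1)(d+1-\ell/2)\ge\ell d/2$. A fixed real-linear map recovers the table from the operator: multiply on the right by $\zeta$ and read off the real parts of suitable entries.

Fix the shape of a stack or program with $h$ MPOs, meaning its dimensions and its sequence of steps. Its cores have at most $2hd\kappa^2r^2$ real parameters, and the recovered table is a polynomial function of them. If $h<\ell/(4\kappa^2r^2)$, the number of parameters is smaller than the dimension of the space of tables. The image then has measure zero. There are countably many shapes, so the union of all these images also has measure zero.
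\end{proof}

\end{document}
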